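# MINIMAX HYPOTHESIS TESTING FOR ARBITRARY ALTERNATIVES IN GAUSSIAN NOISE: CLASSIFICATION OF THE LIMIT ERROR CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence $x=\xi+v$ is observed in standard Gaussian noise $\xi$, and the simple hypothesis $v=0$ is tested against $v\in V\subset l_2$. For ellipsoids outside the classical region, Ingster and Suslina showed that the minimax second kind error $\beta(\alpha,V)$ has asymptotics of Gaussian type $\Phi(T_\alpha-u)$ or of degenerate type $c(1-\alpha)$, where $c=1$ is the trivial type. We prove that these types generate all the others. For every set $V$ one has the exact equality
$$\beta(\alpha,V)=\max_{u\ge0}c(u)\Phi(T_\alpha-u),\qquad 0<\alpha<1,$$
where the function $c$ takes values in $[0,1]$ and does not depend on $\alpha$. No convexity, symmetry or moment assumption is needed. The functions of this form are exactly the possible limits of minimax error curves. We also characterize the possible limit dependence on the signal amplitude at a fixed level, and the possible joint limits in level and amplitude inside any shrinking window of amplitudes. For Bayesian problems we show that a limit curve which is Gaussian or degenerate at two levels is so at all levels. Finally, a prior of a kind studied by Ingster gives a counterexample to Shamov's approximation theorem for Gaussian multiplicative chaos in its general form.

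**AMS Subject Classification.** 62G10, 62G20, 60G15.

*Keywords and phrases:* minimax hypothesis testing, types of asymptotics, Ehrhard inequality, critical windows.

## 1. Introduction

### 1.1. Setting

Let $x=\xi+v$, where $\xi$ has independent standard Gaussian coordinates and $v\in l_2$. Write $P_v$, $E_v$ for the law of $x$ and its expectation. We test $H_0:v=0$ against $v\in V$, where $V\subset l_2$ is any nonempty set. After normalization this covers signal detection in white noise and Gaussian regression with fixed design and known variance.

Let $\Psi_\alpha$ be the class of randomized tests with $E_0\psi\le\alpha$. Put
$$\beta(\psi,v)=E_v(1-\psi),\qquad \beta(\alpha,V)=\inf_{\psi\in\Psi_\alpha}\sup_{v\in V}\beta(\psi,v),\qquad 0<\alpha<1 .$$
We call $\alpha\mapsto\beta(\alpha,V)$ the *error curve* of $V$. The problem of sharp asymptotics is to find its limit for a family $V_\varepsilon$, as $\varepsilon\to0$.

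We use two variants of this quantity. For a loss function $r:l_2\to[0,1]$, as in Ingster [14], put
$$\beta(\alpha,r)=\inf_{\psi\in\Psi_\alpha}\sup_{v\in l_2}r(v)\beta(\psi,v).$$
A set corresponds to $r=\mathbf 1_V$. For a prior $\pi$ on $l_2$ put
$$L_\pi=\frac{dP_\pi}{dP_0}=\int e^{(v,x)-\|v\|^2/2}\,\pi(dv),\qquad \beta(\alpha,\pi)=\inf_{\psi\in\Psi_\alpha}E_0L_\pi(1-\psi).$$

Throughout, $Z$ is a standard Gaussian variable with distribution function $\Phi$ and density $\varphi$, and $\Phi(T_\alpha)=1-\alpha$.

### 1.2. Types of asymptotics

#### 1.2.1. *Known types*

Ingster and Suslina [16] classified the asymptotics for $l_q$-ellipsoids with an $l_p$-ellipsoid removed. Outside the region of classical rates, which they treat at the level of rates only, they found three forms of the limit curve:
$$1-\alpha\ \ \text{(trivial)},\qquad c(1-\alpha)\ \ \text{(degenerate)},\qquad \Phi(T_\alpha-u)\ \ \text{(Gaussian)}.$$

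The Gaussian form is exact for closed convex sets (Burnashev [5]). As a limit it goes back to Ermakov [10] and Ingster [13], and it also arises in spiked matrix models [9]. The degenerate form appears in [6, 13]. Risks of the same kind were found recently for submatrix detection in a critical window [11, 24].

This list is not exhaustive. Fixed finite-dimensional problems have curves of other shapes. Ingster [15] found non-Gaussian infinitely divisible limits; see also [16, Remark 5.2] and [17]. Each of these results rests on a limit theorem for a particular likelihood ratio. They leave open which curves can occur when the alternative is arbitrary.

#### 1.2.2. *Discussion*

For an unrestricted pair of probability measures, every convex nonincreasing function between $0$ and $1-\alpha$ is an error curve (see [7]). We show that the Gaussian model admits a much smaller class, and we determine its closure exactly.

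Recent work on general alternatives locates the detection radius up to constant factors. Abdalla, Paouris and Vershynin [1] do so for regular sets of directions, and Zheng and Wang [24] for arbitrary ones. Nagda and Wein [19] study exact error curves of computationally bounded tests for priors satisfying two additional conditions. We know of no earlier description of all the limit minimax curves.

Our main tool is the inequality of Ehrhard [8]. A known consequence of it is that a convex function of a Gaussian vector has the law of a convex nondecreasing function of $Z$. Paouris and Valettas [21] used this for small deviations. Gozlan, Madiman, Roberto and Samson [12] used it to bound the upper tail of a log-convex Gaussian density, and theirs is the earlier argument closest to ours.

We also use the convexity of acceptance regions, due to Birnbaum [4], and convexity with respect to a two-parameter family of curves, an idea of Beckenbach [2]. The priors and tests in the converse statements are assembled from those of [13, 16, 17].

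### 1.3. Structure of the paper

Section 2 contains the main result, Theorems 1 and 2. Section 3 describes the dependence on the amplitude. Section 4 gives explicit alternatives and one test procedure which realize every limit curve. Section 5 deals with Bayesian problems. The proofs are in Sections 6–8.

**Remark 1.1.** We classify the possible answers, and do not compute the function $c$ for a given set. The null hypothesis is simple throughout. Over a non-shrinking range of amplitudes, the joint dependence on level and amplitude is characterized only within the Gaussian type. For Bayesian problems we give necessary conditions only.

## 2. Dependence on the level

### 2.1. Envelopes

We regard error curves as functions of $z=T_\alpha\in R^1$. An *elementary curve* is
$$e_{c,u}(z)=c\,\Phi(z-u),\qquad 0\le c\le1,\quad 0\le u<\infty .$$
It is Gaussian for $c=1$, degenerate for $u=0$, and trivial when both hold.

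An *envelope* is the pointwise supremum of a nonempty family of elementary curves. Denote the class of envelopes by $\mathcal E$. An elementary curve $e$ *supports* $B$ at $z$ if $e\le B$ everywhere and $e(z)=B(z)$. Put $m=\varphi/\Phi$. This function is strictly decreasing.

**Proposition 2.1.**

1. *Every $B\in\mathcal E$ is nondecreasing and $1$-Lipschitz, and has a supporting curve at every point.*
2. *The class $\mathcal E$ is closed and sequentially compact for pointwise convergence.*
3. *A function $B\not\equiv0$ belongs to $\mathcal E$ if and only if $0<B\le1$, $B$ is locally Lipschitz, and*
$$B'(z)/B(z)=m(z-u(z))\quad\text{a.e.}\tag{2.1}$$
*for some nondecreasing function $u:R^1\to[0,\infty)$.*

### 2.2. Classification

**Theorem 1.** *For every nonempty $V\subset l_2$ there is a nondecreasing function $c:[0,\infty)\to[0,1]$ such that*
$$\beta(\alpha,V)=\max_{u\ge0}c(u)\,\Phi(T_\alpha-u)\qquad\text{for all }\alpha\in(0,1).\tag{2.2}$$
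*The same holds for $\beta(\alpha,r)$, for every loss function $r:l_2\to[0,1]$.*

**Theorem 2.** *A function $B$ satisfies*
$$B(T_\alpha)=\lim_{\varepsilon\to0}\beta(\alpha,V_\varepsilon)\qquad\text{for all }\alpha\in(0,1)$$
*for some family of sets $V_\varepsilon\subset l_2$ if and only if $B\in\mathcal E$. Every family of sets has such a limit along a subsequence.*

Theorem 1 is proved in Section 6 and Theorem 2 in Section 7.

**Remark 2.1.** Suppose one observes a single variable $Z+u$, $u\ge0$, and a missed signal costs $c(u)$. The one-sided test is uniformly most powerful, so the minimax risk is the right-hand side of (2.2). Thus every detection problem in $l_2$ has the same error curve as a one-dimensional problem with a loss function. For loss functions with values in $[0,1]$, the class of error curves is exactly $\mathcal E$, with no passage to a limit.

**Remark 2.2.** The proof shows that $\beta(\alpha,V)$ is the supremum of those elementary curves which lie, at all levels, below the Bayesian curve of some finitely supported prior on $V$. Hence lower bounds of the combined Gaussian and degenerate form are always sharp. This includes problems whose limit likelihood ratios are of the infinitely divisible kind found in [15].

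### 2.3. The place of the Gaussian type

For $B\in\mathcal E$ define the *distinguishability* $d(z)=z-\Phi^{-1}(B(z))\in[0,\infty]$. For a set we write
$$d(\alpha,V)=T_\alpha-\Phi^{-1}(\beta(\alpha,V)).$$
A curve is Gaussian exactly when $d$ is a finite constant.

**Corollary 2.1.** *Let $B\in\mathcal E$, $B\not\equiv0$.*

1. *The function $d$ is nondecreasing.*
2. *If $d(z_1)=d(z_2)=u$ for some $z_1<z_2$, then $B(z)=\Phi(z-u)$ for all $z\ge z_1$.*
3. *If the graph of $\alpha\mapsto B(T_\alpha)$ is invariant under exchange of the two errors, then $B$ is Gaussian.*

By statement 1, every minimax error curve has slope at most one when both axes are drawn in normal quantiles. Such a flattening was observed numerically for the detection of one of several orthogonal signals [20].

## 3. Dependence on the amplitude

### 3.1. Fixed range of amplitudes

**Theorem 3.**

1. *For every nonempty $V\subset l_2$ and every $\alpha\in(0,1)$, the function $d(\alpha,tV)/t$ is nondecreasing in $t>0$.*
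2. *Let $U:(0,\infty)\to[0,\infty]$ be such that $U(t)/t$ is nondecreasing. Then there are sets $V_\varepsilon$ with*
$$\beta(\alpha,tV_\varepsilon)\to\Phi(T_\alpha-U(t))\qquad\text{for all }\alpha\in(0,1),\ t>0 .$$

*Hence, for each fixed $\alpha$, these functions $U$ are exactly the pointwise limits of $t\mapsto d(\alpha,tV_\varepsilon)$.*

Together with Corollary 2.1 this gives, for every set $V$,
$$\beta(\alpha',tV)\le\Phi\big(T_{\alpha'}-t\,d(\alpha,V)\big),\qquad \alpha'\le\alpha,\quad t\ge1.\tag{3.1}$$
Equality holds for a one-point alternative.

Taking $N$ independent observations multiplies $V$ by $\sqrt N$. Suppose that errors $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$ are attainable with $N$ observations. By (3.1), any positive errors $\alpha'\le\alpha$, $\beta'\le\beta$ are attainable with $N'$ observations as soon as
$$N'\ge N\left(\frac{T_{\alpha'}+T_{\beta'}}{T_\alpha+T_\beta}\right)^2 .$$
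So the sample size formula for a simple alternative is the worst case among all composite alternatives.

### 3.2. Critical windows

For the degenerate and the infinitely divisible types mentioned above, the error changes inside a shrinking window of amplitudes. The next theorem lists everything that can happen in such a window.

**Theorem 4.** *Fix any family $\delta_\varepsilon>0$ with $\delta_\varepsilon\to0$. A function $B(z,s)$ on $R^2$ satisfies*
$$B(T_\alpha,s)=\lim_{\varepsilon\to0}\beta\big(\alpha,(1+s\delta_\varepsilon)V_\varepsilon\big)\qquad\text{for all }\alpha\in(0,1),\ s\in R^1$$
*for some family of sets $V_\varepsilon\subset l_2$ if and only if $B$ is nonincreasing in $s$ and $B(\cdot,s)\in\mathcal E$ for every $s$.*

Statement 1 of Theorem 3 is proved in Section 6.4. Statement 2 and Theorem 4 are proved in Section 7.3.

## 4. Test procedures

Two norms suffice to produce every limit curve. Put $b_n=\sqrt{2\log n}$. For a nondecreasing $c:[0,\infty)\to[0,1]$ let
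$$V_n(c)=\left\{v\in R^n:\ \Phi(b_n-\|v\|_\infty)\le c\!\left(\frac{\|v\|^2}{\sqrt{2n}}\right)+\frac1n\right\}.$$
These sets are invariant under permutations and sign changes of the coordinates. As in [16], we combine an additive statistic with thresholding. Let $\psi_{n,\alpha}$ reject $H_0$ when
$$\sum_{i=1}^n(x_i^2-1)>T_\alpha\sqrt{2n}\qquad\text{or}\qquad\max_{i\le n}|x_i|>b_n .$$

**Theorem 5.** *For every such $c$ and every $\alpha\in(0,1)$,*
$$\beta(\alpha,V_n(c))\to\sup_{u\ge0}c(u)\Phi(T_\alpha-u),\qquad n\to\infty .$$
*The tests $\psi_{n,\alpha}$, which do not depend on $c$, have level $\alpha+o(1)$, and their maximal second kind errors over $V_n(c)$ have the same limit.*

The proof is given in Section 7.2.

## 5. Bayesian problems

### 5.1. Rigidity of the types

**Theorem 6.** *Suppose that $L_{\pi_\varepsilon}$ converges in $P_0$-law to $L$. Then one of the following holds.*

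1. *$L$ is a constant $c$, and $\beta(\alpha,\pi_\varepsilon)\to c(1-\alpha)$.*
2. *$L$ has the law of $e^{g(Z)}$ with $g:R^1\to R^1$ convex and strictly increasing, and $\beta(\alpha,\pi_\varepsilon)\to\int_{-\infty}^{T_\alpha}e^{g}\varphi$.*

*If the limit curve coincides with $\Phi(T_\alpha-u)$, or with $c(1-\alpha)$, at two distinct levels, then it does so at all levels.*

Strict monotonicity does not follow from Ehrhard's inequality. That inequality would allow the law of $\frac14\max\{1,e^Z\}$, which Theorem 6 excludes.

**Remark 5.1.** The curve $\max\{(1-\alpha)/2,\ \Phi(T_\alpha-1)\}$ is degenerate at large levels and Gaussian at small ones. By Theorem 5 it is a limit of minimax curves of symmetric sets. By Theorem 6 it is not a limit of Bayesian curves. For these sets no family of priors is asymptotically least favorable at all levels.

### 5.2. An example at a critical amplitude

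Let $v,v'$ be independent with law $\pi$. The Hilbert norm of [16] is built from exponential moments of products of their coordinates. One might hope that, under uniform integrability, the limit law of the overlap $(v,v')$ is enough to recognize the trivial type. It is not.

**Theorem 7.** *There are finitely supported priors $\pi_n$ such that:*

1. *the variables $L_{\pi_n}$ are uniformly integrable under $P_0$;*
2. *$(v,y)\to0$ in probability for every $y\in l_2$, and $(v,v')\to0$ in probability;*
3. *$\liminf E_0|L_{\pi_n}-1|\ge e^{-1}-e^{-5}$.*

**Remark 5.2.** Priors of the kind used here, and their nontrivial limits, are due to Ingster [15]. The following consequence seems not to have been recorded.

The variable $L_\pi$ is the total mass of the Gaussian multiplicative chaos with kernel $(v,v')$. Apply Theorem 25 of Shamov [22], in the version of March 2016, with limit field $Y=0$. It asserts that properties 1 and 2 imply $L_{\pi_n}\to1$ in $L_1$. So that theorem needs an additional hypothesis in the generality in which it is stated. The example does not concern mollified logarithmic fields, for which convergence has an independent proof [3].

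Theorems 6 and 7 are proved in Section 8.

## 6. Envelopes: Proof of Theorems 1 and 3, n. 1

### 6.1. Properties of the class $\mathcal E$

*Proof of Proposition 2.1.* Elementary curves are nondecreasing and $1$-Lipschitz, and hence so are their suprema.

Let $B_k\in\mathcal E$ converge pointwise to $B$, and fix $z$. If $B(z)=0$, the zero curve supports $B$ at $z$. Otherwise choose $e_{c_k,u_k}\le B_k$ with $e_{c_k,u_k}(z)\to B(z)$. The $u_k$ are bounded because $B(z)>0$. Any limit point of $(c_k,u_k)$ gives a curve supporting $B$ at $z$. Thus $B\in\mathcal E$. The choice $B_k=B$ proves statement 1, and the Arzelà–Ascoli theorem completes statement 2.

For statement 3, note that
$$\frac{d}{dz}\log\frac{\Phi(z-u')}{\Phi(z-u)}=m(z-u')-m(z-u)\tag{6.1}$$
has the sign of $u'-u$.

Let $B\in\mathcal E$, $B\not\equiv0$. Then $B>0$. Choose a supporting curve $e_z$ at each $z$, with shift $u(z)$. For $z<z'$ the ratio $e_{z'}/e_z$ is at most $1$ at $z$ and at least $1$ at $z'$. By (6.1), $u(z')\ge u(z)$. At a point of differentiability $B$ is tangent to $e_z$, which gives (2.1).

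Conversely, assume the conditions of statement 3 and fix $z_0$. By (2.1) the ratio $B(z)/\Phi(z-u(z_0))$ is nonincreasing for $z<z_0$ and nondecreasing for $z>z_0$. Its minimum $c$ is at most its limit at $+\infty$, so $c\le1$. Hence $e_{c,u(z_0)}$ supports $B$ at $z_0$. The proposition is proved.

*Proof of Corollary 2.1.* The function $d$ is the infimum of the corresponding functions $d_e$ over the nonzero elementary curves $e\le B$. For $e=e_{c,u}$ put $w(z)=\Phi^{-1}(c\Phi(z-u))$. Then $w\le z-u$ and
$$w'(z)=\frac{m(z-u)}{m(w(z))}\le1,$$
with strict inequality if $c<1$. So $d_e$ is nondecreasing, and it is strictly increasing if $c<1$. This proves statement 1.

For statement 2, let $e$ support $B$ at $z_2$. Then $d_e(z_1)\ge d(z_1)=u=d_e(z_2)$. Hence $c=1$ and $d_e\equiv u$. Therefore $d\le u$ everywhere, and statement 1 gives $d=u$ on $[z_1,\infty)$.

In statement 3, $d$ takes the same value $T_\alpha+T_\beta$ at the levels $\alpha$ and $\beta=B(T_\alpha)$. If $\alpha>1/2$, then $\beta\le1-\alpha<\alpha$, so $d$ is constant on $[T_\alpha,\infty)$ by statement 2. Let $\alpha\to1$. The corollary is proved.

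### 6.2. Finitely supported priors

We use Ehrhard's inequality [8] in the following form. Let $\gamma$ be the standard Gaussian measure on $R^k$, let $A_0,A_1$ be convex sets with measures in $(0,1)$, and let $0\le\theta\le1$. Then
$$\Phi^{-1}\big(\gamma((1-\theta)A_0+\theta A_1)\big)\ge(1-\theta)\Phi^{-1}(\gamma(A_0))+\theta\,\Phi^{-1}(\gamma(A_1)).\tag{6.2}$$

**Lemma 6.1.** *Let $\pi\ne\delta_0$ have finite support. Under $P_0$ the variable $\log L_\pi$ has the law of $g(Z)$, where $g:R^1\to R^1$ is convex and strictly increasing. The most powerful test of level $\alpha$ against $P_\pi$ is a.s. unique. It accepts on the convex set $\{\log L_\pi\le g(T_\alpha)\}$, and*
$$\beta(\alpha,\pi)=\int_{-\infty}^{T_\alpha}e^{g(y)}\varphi(y)\,dy,\qquad \int_{-\infty}^{\infty}e^{g(y)}\varphi(y)\,dy=1.\tag{6.3}$$

*Proof.* The function $F=\log L_\pi$ depends only on the projection of $x$ onto the span of the support, which we identify with $R^k$. It is convex, real analytic and unbounded above. In particular its level sets are null, and its law has no atoms.

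The distribution function $G$ of $F$ is therefore an increasing homeomorphism of $(\inf F,\infty)$ onto $(0,1)$. Convexity of $F$ gives
$$(1-\theta)\{F\le a_0\}+\theta\{F\le a_1\}\subset\{F\le(1-\theta)a_0+\theta a_1\}.$$
By (6.2), $\Phi^{-1}\circ G$ is concave. Its inverse $g$ is convex and strictly increasing, and $g(Z)$ has distribution function $G$. The remaining statements follow from the Neyman–Pearson lemma and from $E_0L_\pi=1$. The lemma is proved.

For $\pi=\delta_0$, formula (6.3) holds with $g=0$.

**Lemma 6.2.** *Let $g:R^1\to R^1$ be convex and nondecreasing, with $\int e^g\varphi\le1$. Then $B(z)=\int_{-\infty}^ze^g\varphi$ belongs to $\mathcal E$.*

*Proof.* Fix $z_0$, and let $a\ge0$ be the left derivative of $g$ at $z_0$. For $0\le u\le a$ put
$$l_u(y)=g(z_0)+u(y-z_0),\qquad I(u)=\int_{-\infty}^{z_0}e^{l_u}\varphi .$$
Monotonicity of $g$ gives $I(0)\ge B(z_0)$. Convexity gives $I(a)\le B(z_0)$. Since $I$ is continuous, we can choose $u\in[0,a]$ with $I(u)=B(z_0)$. Consider
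$$\Delta(z)=\int_{-\infty}^z\big(e^{g}-e^{l_u}\big)\varphi,\qquad \Delta(-\infty)=\Delta(z_0)=0 .$$

The function $g-l_u$ is convex and vanishes at $z_0$. It is nonnegative to the right of $z_0$ because $u\le a$. So $\Delta\ge0$ there.

The set $\{y\le z_0:\ g(y)\le l_u(y)\}$ is an interval with right end $z_0$ and left end $y_0\ge-\infty$. Hence $\Delta$ increases from $0$ on $(-\infty,y_0)$, and it is nonincreasing on $(y_0,z_0)$ with final value $0$. So $\Delta\ge0$ to the left of $z_0$ as well.

Finally,
$$\int_{-\infty}^ze^{l_u}\varphi=c\,\Phi(z-u),\qquad c=\exp\big(g(z_0)-uz_0+u^2/2\big).$$
Thus $c\Phi(z-u)\le B(z)$ for all $z$, with equality at $z_0$. Letting $z\to\infty$ gives $c\le1$. So $B$ has a supporting elementary curve at every point. The lemma is proved.

### 6.3. Proof of Theorem 1

The set $\Psi_\alpha$ is convex and weak$^*$ compact in $L_\infty(P_0)$. Each $\beta(\cdot,v)$ is affine and weak$^*$ continuous, since $P_v\ll P_0$. Sion's minimax theorem [23] allows one to exchange infimum and supremum for a separately continuous, separately affine function on two convex sets, one of which is compact. Hence
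$$\beta(\alpha,r)=\sup_\pi\ \inf_{\psi\in\Psi_\alpha}\sum_v\pi(v)\,r(v)\,\beta(\psi,v),\tag{6.4}$$
where $\pi$ runs over the finitely supported priors. In the same way,
$$\beta(\alpha,V)=\sup\{\beta(\alpha,\pi):\ \pi\text{ finitely supported on }V\}.\tag{6.5}$$

In (6.4) write the measure $r\pi$ as $\kappa\pi'$, with $\kappa\in[0,1]$ and $\pi'$ a finitely supported prior. The inner infimum is then $\kappa\beta(\alpha,\pi')$. By Lemmas 6.1 and 6.2 it is an envelope as a function of $T_\alpha$. A supremum of envelopes is an envelope, so $\beta(\alpha,r)=B(T_\alpha)$ with $B\in\mathcal E$.

Let $c(u)$ be the largest $c\in[0,1]$ with $e_{c,u}\le B$. This function is nondecreasing. The existence of supporting curves gives (2.2), with the maximum attained. Theorem 1 is proved.

### 6.4. Proof of Theorem 3, n. 1

It suffices to show that $d(\alpha,tV)\ge t\,d(\alpha,V)$ for all $V$ and all $t\ge1$. By (6.5), $d(\alpha,V)$ is the infimum of $d(\alpha,V')$ over the finite subsets $V'\subset V$. So we may assume that $V$ is finite. We may also assume that $0\notin V$, since otherwise $d(\alpha,V)=0$.

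By compactness there are a minimax test and a least favorable prior $\pi$, and the former is most powerful against $P_\pi$. By Lemma 6.1 it accepts on a finite-dimensional convex set $C$. Thus
$$\gamma(C)=\Phi(T_\alpha),\qquad \gamma(C-v)\le\Phi(T_\alpha-d(\alpha,V))\quad\text{for }v\in V.$$
By (6.2), the function $s\mapsto\Phi^{-1}(\gamma(C-sv))$ is concave. Comparing its values at $0$, $1$ and $t$, we get
$$\gamma(C-tv)\le\Phi(T_\alpha-t\,d(\alpha,V)).$$
Using the same test against $tV$ proves the statement.

In particular, $\beta(\alpha,tV)$ is nonincreasing in $t>0$.

## 7. Constructions: Proof of Theorems 2, 3, n. 2, 4 and 5

By Theorem 1, minimax error curves are $1$-Lipschitz in $T_\alpha$. So tests of level $\alpha+o(1)$ may be used for upper bounds.

### 7.1. Two lemmas

Both lemmas are standard (see [6, 13]). We include the short proofs.

**Lemma 7.1.** *If $L_{\pi_\varepsilon}\to c\,e^{uZ-u^2/2}$ in $P_0$-law, with $u\ge0$, then $\liminf\beta(\alpha,\pi_\varepsilon)\ge c\,\Phi(T_\alpha-u)$.*

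*Proof.* For $\psi\in\Psi_\alpha$ and $k\ge0$ one has
$$E_0L_{\pi_\varepsilon}(1-\psi)\ge E_0\min(L_{\pi_\varepsilon},k)-k\alpha .$$
Take $k=c\,e^{uT_\alpha-u^2/2}$ and pass to the limit. The lemma is proved.

**Lemma 7.2.** *As $n\to\infty$, $P_0(\max_{i\le n}|x_i|>b_n)\to0$. Uniformly in $\lambda\ge0$,*
$$\frac1n\sum_{i=1}^ne^{\lambda x_i-\lambda^2/2}-\Phi(b_n-\lambda)\to0\quad\text{in }P_0\text{-probability}.$$

*Proof.* Write $b=b_n$. The first probability is at most $2n\varphi(b)/b\to0$. So we may multiply the $i$-th term of the sum by $\mathbf 1\{x_i\le b\}$. The truncated average has mean $\Phi(b-\lambda)$ and variance at most $e^{\lambda^2-b^2/2}\Phi(b-2\lambda)$.

For $\lambda\le2b/3$ this bound is at most $e^{-b^2/18}$. For $\lambda>2b/3$ it is at most $e^{-(b-\lambda)^2}/(2\lambda-b)\le3/b$. The lemma is proved.

### 7.2. Proof of Theorems 5 and 2

#### 7.2.1. *Upper bounds*

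The level of $\psi_{n,\alpha}$ tends to $\alpha$ by the central limit theorem and Lemma 7.2.

Let $v\in R^n$, and choose $k$ with $|v_k|=\|v\|_\infty$. Acceptance implies the two independent events
$$|x_k|\le b_n,\qquad \sum_{i\ne k}x_i^2\le n+T_\alpha\sqrt{2n}.$$
The first has probability at most $\Phi(b_n-\|v\|_\infty)$. This is $o(1)$ if $\|v\|_\infty>2b_n$.

Suppose that $\|v\|_\infty\le2b_n$, and put $u=\|v\|^2/\sqrt{2n}$. The sum in the second event is chi-square with $n-1$ degrees of freedom and noncentrality at least $(u\sqrt{2n}-4b_n^2)_+$. Let $Q_n(u)$ be the probability of that event when the noncentrality equals this lower bound.

For fixed $u$, the central limit theorem gives $Q_n(u)\to\Phi(T_\alpha-u)$. The functions $Q_n$ are nonincreasing, and their limit is continuous and vanishes at infinity. So the convergence is uniform in $u\ge0$. Hence, uniformly in $v\in R^n$,
$$\beta(\psi_{n,\alpha},v)\le\Phi(b_n-\|v\|_\infty)\,\Phi\big(T_\alpha-\|v\|^2/\sqrt{2n}\big)+o(1).$$
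On $V_n(c)$ the right-hand side is at most $\sup_uc(u)\Phi(T_\alpha-u)+o(1)$.

#### 7.2.2. *Lower bounds*

Fix $u\ge0$ with $c(u)>0$, and fix $0<c_0<c(u)$. Put $n_1=\lfloor n/\log n\rfloor$ and $n_2=n-n_1$. Define a prior as follows.

- One of the first $n_1$ coordinates, chosen uniformly, equals $b_n-\Phi^{-1}(c_0)$. The others vanish.
- The last $n_2$ coordinates equal $\pm a$ with independent fair signs, where $n_2a^2=u\sqrt{2n}$.

Since $c$ is nondecreasing, this prior is supported on $V_n(c)$ for large $n$.

The likelihood ratio is a product of two factors. The first tends to $c_0$ by Lemma 7.2, because $b_n-b_{n_1}\to0$. The logarithm of the second is
$$\sum_{i>n_1}\Big(\log\cosh(ax_i)-\frac{a^2}2\Big)=\frac{a^2}2\sum_{i>n_1}(x_i^2-1)-\frac{a^4}{12}\sum_{i>n_1}x_i^4+O_P(n_2a^6).$$
As $n_2a^4\to2u^2$, this converges in law to $uZ-u^2/2$. Lemma 7.1 gives
$$\liminf\beta(\alpha,V_n(c))\ge c_0\Phi(T_\alpha-u).$$
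Take the supremum over $c_0$ and $u$. Theorem 5 is proved.

Every envelope can be written with a nondecreasing function $c$, as in Section 6.3. So Theorem 5 gives the sufficiency in Theorem 2. The necessity and the statement on subsequences follow from Theorem 1 and Proposition 2.1. Theorem 2 is proved.

### 7.3. Proof of Theorems 4 and 3, n. 2

#### 7.3.1. *A family with two spikes*

Take one coordinate $x_0$ and two further disjoint blocks of coordinates, of sizes $n_k=n_k(\varepsilon)\to\infty$, $k=1,2$. In this section write $b_k=\sqrt{2\log n_k}$.

For $j=1,\dots,N$, let numbers $u_j\ge0$ and $\lambda_{jk}=\lambda_{jk}(\varepsilon)\ge0$ be given. Let $V_\varepsilon^N$ consist of the following vectors: for some $j$, one has $v_0=u_j$, a single coordinate of block $k$ equals $\lambda_{jk}$ for $k=1,2$, and all other coordinates vanish.

**Lemma 7.3.** *If $t_\varepsilon\to t>0$ and $\Phi(b_k-t_\varepsilon\lambda_{jk})\to c_{jk}$ for all $j,k$, then*
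$$\beta(\alpha,t_\varepsilon V^N_\varepsilon)\to\max_{j\le N}c_{j1}c_{j2}\,\Phi(T_\alpha-tu_j).$$

*Proof.* Reject $H_0$ if $x_0>T_\alpha$, or if some coordinate of a block $k$ exceeds $b_k$. The level is $\alpha+o(1)$. Under an alternative with index $j$, the acceptance probability is at most
$$\Phi(T_\alpha-t_\varepsilon u_j)\,\Phi(b_1-t_\varepsilon\lambda_{j1})\,\Phi(b_2-t_\varepsilon\lambda_{j2}).$$
For the lower bound, fix $j$ and place the two spikes uniformly and independently. Then apply Lemmas 7.2 and 7.1. The lemma is proved.

#### 7.3.2. *Critical windows*

The conditions of Theorem 4 are necessary by Theorem 2 and by monotonicity in the amplitude. Suppose that $B$ satisfies them.

Let $S$ consist of the rationals and of the discontinuity points of $B(z,\cdot)$ for all rational $z$. This set is countable. Enumerate the pairs with $z$ rational and $s\in S$ as $(z_j,s_j)$, and let $e_{c_j,u_j}$ support $B(\cdot,s_j)$ at $z_j$.

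Choose the block sizes so that $\delta_\varepsilon b_1\to0$ and $\delta_\varepsilon\sqrt{b_2}\to\infty$. Choose $\lambda_{j1}\in[0,2b_1]$ with $\Phi(b_1-\lambda_{j1})\to c_j$, and put
$$\lambda_{j2}=\frac{b_2-\sqrt{b_2}}{1+s_j\delta_\varepsilon}.$$
For $t_\varepsilon=1+s\delta_\varepsilon$ we have $\Phi(b_1-t_\varepsilon\lambda_{j1})\to c_j$. Also
$$b_2-t_\varepsilon\lambda_{j2}=\sqrt{b_2}+(b_2-\sqrt{b_2})\frac{(s_j-s)\delta_\varepsilon}{1+s_j\delta_\varepsilon},$$
which tends to $+\infty$ if $s\le s_j$ and to $-\infty$ if $s>s_j$. By Lemma 7.3, the limit error for $V_\varepsilon^N$ at $(z,s)$ is
$$\max_{j\le N}\mathbf 1\{s\le s_j\}\,c_j\Phi(z-u_j).$$
At $(z_i,s_i)$, $i\le N$, each nonzero term is at most $B(z_i,s_j)\le B(z_i,s_i)$, and the term $j=i$ gives equality.

Choose $\varepsilon_N\downarrow0$ so that, for $\varepsilon<\varepsilon_N$, the errors for $V^N_\varepsilon$ at these $N$ points are within $1/N$ of their limits. Put $V_\varepsilon=V_\varepsilon^N$ for $\varepsilon_{N+1}\le\varepsilon<\varepsilon_N$. Then the required convergence holds at all the points $(z_i,s_i)$.

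For rational $z$ it extends to all $s$ by monotonicity, since $B(z,\cdot)$ is continuous outside $S$. It extends to all $z$ by the Lipschitz property. Theorem 4 is proved.

#### 7.3.3. *Fixed range of amplitudes*

Let $t_1,t_2,\dots$ list the positive rationals and the discontinuity points of $U$. Put $\lambda_{j1}=0$. If $U(t_j)<\infty$, put
$$u_j=U(t_j)/t_j,\qquad \lambda_{j2}=(b_2-\sqrt{b_2})/t_j .$$
If $U(t_j)=\infty$, put $u_j=0$ and $\lambda_{j2}=b_2^2$. By Lemma 7.3,
$$\beta(\alpha,tV_\varepsilon^N)\to\max\{\Phi(T_\alpha-tu_j):\ j\le N,\ t\le t_j,\ U(t_j)<\infty\},$$
where an empty maximum is $0$.

Since $U(t)/t$ is nondecreasing, this limit equals $\Phi(T_\alpha-U(t_i))$ at $t=t_i$, $i\le N$. The diagonal choice of $N$ and the extension to all $t$ and $\alpha$ are the same as in Section 7.3.2. Theorem 3 is proved.

## 8. Bayesian problems: Proof of Theorems 6 and 7

### 8.1. Proof of Theorem 6

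#### 8.1.1. *Convexity in the limit*

The map $v\mapsto dP_v/dP_0$ is continuous and bounded from $l_2$ to $L_1(P_0)$. So we may replace $\pi_\varepsilon$ by finitely supported priors, changing $L_{\pi_\varepsilon}$ by $o(1)$ in $L_1$. Let $g_\varepsilon$ be the functions in (6.3).

Write $L$ in law as $e^{g(Z)}$, with $g$ nondecreasing and taking values in $[-\infty,\infty)$. Convergence of quantiles gives $g_\varepsilon\to g$ outside a countable set. If $g=-\infty$ at one point of convergence, then convexity and monotonicity of the $g_\varepsilon$ force $g\equiv-\infty$, so that $L=0$. Otherwise $g$ is finite and convex.

By Markov's inequality, $e^{g_\varepsilon(y)}\le1/\alpha$ for $y\le T_\alpha$. So (6.3) and dominated convergence give the stated limit curves.

#### 8.1.2. *Absence of atoms*

Suppose that $g$ is finite, and neither constant nor strictly increasing. By convexity it is constant on a half-line. So there are positive numbers $c,\eta,M,\kappa$ with
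$$P(L=c)>\kappa,\qquad P(c+\eta<L<M)>\kappa .$$
Fix $0<\delta<\eta$. For small $\varepsilon$, the disjoint open subsets
$$G_1=\{|L_{\pi_\varepsilon}-c|<\delta\},\qquad G_2=\{c+\eta<L_{\pi_\varepsilon}<M\}$$
of some $R^k$ have Gaussian measure greater than $\kappa$.

We use the localization lemma of Lovász and Simonovits (see [18]). Let $f_1,f_2$ be integrable lower semicontinuous functions on $R^k$ with positive integrals. The lemma gives points $a,a'$ and an affine function $l\ge0$ on $[0,1]$ such that
$$\int_0^1l(s)^{k-1}f_i((1-s)a+sa')\,ds>0,\qquad i=1,2.$$
Take for $f_i$ the Gaussian density multiplied by $\mathbf 1_{G_i}-\kappa$. Since $G_1\cap G_2=\emptyset$, we have $a\ne a'$. We obtain a probability measure $\nu$ with a continuous log-concave density on a segment, such that $\nu(G_i)>\kappa$ for $i=1,2$.

Parametrize the line affinely by $y$, so that this density attains its maximum at $y=0$ and the maximum equals $1$. Each nonzero tail function of $\nu$ is log-concave, and its logarithmic derivative at $0$ has modulus at least $1$. Hence $\nu(|y|>D)\le e^{-D}$. Put
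$$D=\log(2/\kappa),\qquad w=\kappa/4 .$$

On the line, $L_{\pi_\varepsilon}$ is a nonconstant function $H(y)=\sum_ja_je^{r_jy}$ with $a_j>0$. It is convex, so each $G_i$ meets the line in at most two intervals. The part of $G_i$ in $[-D,D]$ has length greater than $\kappa/2$. So there are closed intervals $I_i\subset G_i\cap[-D,D]$ of length $w$. We may assume that $I_1$ lies to the left of $I_2$.

On an interval of length $\ell$ where $H$ oscillates by at most $A$, a second difference yields a point with $H''\le8A/\ell^2$. Hence there are $y_1$ in the left half of $I_1$ and $y_2$ in the right half of $I_2$ with
$$H''(y_1)\le64\delta/w^2,\qquad H''(y_2)\le64M/w^2 .$$
Let $y_*$ be the left end of $I_2$. Every $y\in[y_1,y_*]$ equals $\theta y_1+(1-\theta)y_2$ with $\theta\ge\theta_0=w/(4D)$. The function $H''=\sum_ja_jr_j^2e^{r_jy}$ is log-convex, and $\delta<M$. Therefore
$$H''(y)\le64Mw^{-2}(\delta/M)^{\theta_0}\quad\text{on }[y_1,y_*].$$

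By the mean value theorem, $|H'(y_3)|\le4\delta/w$ at some $y_3$ in the right half of $I_1$. Taylor's formula at $y_3$ gives
$$c+\eta<H(y_*)\le c+\delta+8D\delta/w+128D^2Mw^{-2}(\delta/M)^{\theta_0}.$$
The numbers $D,w,\theta_0,M,\eta$ do not depend on $\delta$. For small $\delta$ this is a contradiction. So $g$ is constant or strictly increasing.

#### 8.1.3. *Two levels*

Let $B(z)=\int_{-\infty}^ze^g\varphi$ be the limit curve, and let $z_1<z_2$.

Suppose that $B=c\Phi$ at $z_1$ and $z_2$. The nondecreasing function $e^g$ then has the same Gaussian average over $(-\infty,z_1]$ and over $(-\infty,z_2]$. So it is not strictly increasing, and $L=c$.

Suppose that $B=\Phi(\cdot-u)$ at $z_1$ and $z_2$. By Fatou's lemma and Lemma 6.2, $B\in\mathcal E$. Corollary 2.1 extends the equality to $[z_1,\infty)$, so $g(y)=uy-u^2/2$ there. By convexity, $g(y)\ge uy-u^2/2$ for all $y$. The equality $B(z_1)=\Phi(z_1-u)$ then forces $g(y)=uy-u^2/2$ everywhere. Theorem 6 is proved.

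### 8.2. Proof of Theorem 7

For $n\ge3$ define $b$ by $n\Phi(-b)=1$, and put
$$\lambda=3b/4,\qquad h=e^{-\lambda b+\lambda^2/2}=n^{-15/16+o(1)}.$$
Under $\pi_n$, let $v_1,\dots,v_n$ be independent with law $(1-h)\delta_0+h\delta_\lambda$, and let the other coordinates vanish.

The probability that $(v,v')\ne0$ is at most $nh^2\to0$. Also $E|(v,y)|\le\lambda h\sqrt n\,\|y\|\to0$. This proves property 2.

Put $W_i=e^{\lambda(x_i-b)}$. Then $E_0W_i=h$ and $L_{\pi_n}=\prod_{i\le n}(1-h+W_i)$. We have
$$h\varphi(b-\lambda)=h^2e^{\lambda^2}\varphi(2\lambda-b)=\varphi(b),\qquad n\varphi(b)\sim b .$$
Fix $s\ge1$ and write $\tau=\lambda^{-1}\log s$. The relation $\Phi(-y)\sim\varphi(y)/y$ gives
$$\begin{aligned}
nP_0(W_1>s)&=n\Phi(-b-\tau)\to s^{-4/3},\\
nE_0[W_1;\,W_1>s]&=nh\,\Phi(\lambda-b-\tau)\to4s^{-1/3},\\
nE_0[W_1^2;\,W_1\le s]&=nh^2e^{\lambda^2}\Phi(b-2\lambda+\tau)\to2s^{2/3}.
\end{aligned}\tag{8.1}$$

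Let $A_s=\{\max_iW_i\le s\}$. The coordinates are independent under both $P_0$ and $P_{\pi_n}$. So the first two lines of (8.1) give
$$P_0(A_s)\to\exp(-s^{-4/3}),\qquad P_{\pi_n}(A_s)\to\exp(-s^{-4/3}-4s^{-1/3}).\tag{8.2}$$
Taking $s=1$ proves property 3.

Since $s>h$, we have $E_0[W_1-h;\,W_1\le s]\le0$. Therefore
$$E_0[L_{\pi_n}^2;\,A_s]\le\big(1+h^2+E_0[W_1^2;\,W_1\le s]\big)^n\to\exp(2s^{2/3}).$$
Together with (8.2) this gives
$$\limsup_nE_0[L_{\pi_n};\,L_{\pi_n}>K]\le5s^{-1/3}+K^{-1}\exp(2s^{2/3}).$$
Let $K\to\infty$ and then $s\to\infty$. This proves property 1. Theorem 7 is proved.
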